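\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Distributed Learning with Adversarial Agents:\\
A Short Proof by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns non-Bayesian learning in a directed network in which some agents are Byzantine. Vyavahare, Su and Vaidya proved that an algorithm based on Tverberg points leads all non-faulty agents to the true state, provided that every source component of every reduced graph can identify that state. Their proof represents the algorithm by random stochastic matrices and estimates long products of these matrices.

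We give a short proof that uses no matrices. The largest log-ratio of a false belief to the true belief eventually stops increasing. From then on, any agent with enough neighbors that reject the false state must reject it too, and the network condition leaves no agent out. Beyond the definition of a Tverberg point, the proof needs only the strong law of large numbers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed learning, a group of agents tries to identify an unknown state of the world. Each agent sees private signals, which may be too weak to identify the state, and exchanges beliefs with its neighbors. The non-Bayesian approach to this problem is due to Jadbabaie et al.~\cite{JMST}; later work is surveyed in~\cite{NOU}.

Su and Vaidya~\cite{SV} gave a learning algorithm that tolerates Byzantine agents, and proved it correct on networks that can achieve consensus. Vyavahare, Su and Vaidya~\cite[Theorem~1]{VSV} removed the consensus requirement. Their proof has four parts. It imports a representation of each iteration by a stochastic matrix that dominates a multiple of the adjacency matrix of a reduced graph (see~\cite[Lemma~5]{V}). It bounds entries of products of these matrices by a pigeonhole argument over all reduced graphs. It proves a law of large numbers for sums weighted by the products. Finally, it estimates the remaining drift term.

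We prove the same theorem without any of these steps. The algorithm uses the likelihood of an agent's \emph{entire} signal history at each iteration. Hence, after a finite time, no agent's own evidence favors a false state over the true one, and the evidence of an agent that can tell the two apart grows without bound. There is then no need to follow how information from different times is mixed. An inequality for a single iteration suffices.

The ingredients have precedents. The closest is the sample path analysis of Mitra, Richards and Sundaram~\cite{MRS1,MRS2}, who first bound the beliefs of all agents after a transient and then propagate the rejection of a false state from the agents that can detect it. We follow this plan. Their results concern a different algorithm, which takes minima of beliefs instead of averages, and do not give the theorem of~\cite{VSV}. Tracking the extreme non-faulty value, and passing between reduced graphs and cuts, are standard in Byzantine consensus~\cite{VTL,V}. So is the property of Tverberg points that we use~\cite{VG,V}. Our contribution is to observe that, with cumulative likelihoods, these elementary ideas replace the whole matrix analysis.

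\subsection{Preview}
Section~\ref{sec:formulation} fixes the model and Section~\ref{sec:faulty} recalls the algorithm. Section~\ref{sec:properties} contains two short deterministic lemmas, from which the theorem follows in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes. The appendix, which is not needed for the theorem, derives a convergence rate from the same two lemmas.

\section{Problem Formulation}
\label{sec:formulation}

The model is that of~\cite{VSV}. There are $n$ agents, which communicate in synchronous iterations over a simple directed graph $G=(\calV,\calE)$ without self-loops. Agent $j$ is an \emph{in-neighbor} of $i$ if $(j,i)\in\calE$. An unknown set $\calF$ of at most $f$ agents is faulty, and the others form the non-empty set $\calN=\calV\setminus\calF$. Faulty agents know everything about the execution, may collude, and may send arbitrary and different messages on different links. As in~\cite{V,SV}, a missing or malformed message is replaced by a default real vector.

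The true state $\theta^*$ belongs to a known set $\Theta$ of $m$ states. At iteration $t\ge1$, agent $i$ observes a signal $s_t^i$ in a finite set $\calS_i$. Its signals are independent over time, with distribution $\ell_i(\cdot|\theta^*)$. The agent knows the distributions $\ell_i(\cdot|\theta)$, $\theta\in\Theta$, all of which have full support. The likelihood of its first $t$ signals is
\[
\ell_i(s_{1,t}^i|\theta)=\prod_{k=1}^t\ell_i(s_k^i|\theta).
\]
Its ability to distinguish $\theta$ from $\theta^*$ is measured by the Kullback--Leibler divergence
\[
D_i(\theta)=\sum_{\omega\in\calS_i}\ell_i(\omega|\theta^*)
\log\frac{\ell_i(\omega|\theta^*)}{\ell_i(\omega|\theta)} ,
\]
which is non-negative, and is zero exactly when $\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)$.

\section{Non-Bayesian learning with faulty agents}
\label{sec:faulty}

Each non-faulty agent $i$ keeps a belief $\mu_t^i$, a probability vector on $\Theta$. The initial belief $\mu_0^i$ is uniform, and it is updated by Algorithm~\ref{alg:fault}.

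Let $C$ be a multiset of $(m+1)f+1$ points of $\mathbb{R}^m$. A \emph{Tverberg point} of $C$ is a point that lies in the convex hull of every part of some partition of $C$ into $f+1$ non-empty parts. Tverberg's theorem~\cite{T} states that such a point always exists. It serves only to make the algorithm well defined.

\begin{algorithm}
\caption{\cite{SV} Iteration $t\ge1$ at agent $i\in\calN$}
\label{alg:fault}
Send $\bx^i=(\log\mu_{t-1}^i(\theta))_{\theta\in\Theta}$ on every outgoing link\;
Let $X^i$ be the multiset consisting of $\bx^i$ and the vector received from each in-neighbor\;
Form $Z^i$ by taking one Tverberg point of each $C\subseteq X^i$ with $|C|=(m+1)f+1$\;
$\eta_t^i\gets\frac{1}{1+|Z^i|}\big(\bx^i+\sum_{\bz\in Z^i}\bz\big)$\;
Observe $s_t^i$, and let $\mu_t^i(\theta)$ be proportional to $\ell_i(s_{1,t}^i|\theta)\exp(\eta_t^i(\theta))$\;
\end{algorithm}

All beliefs remain positive. Fix a false state $\theta\ne\theta^*$, and for $i\in\calN$ put
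\begin{gather*}
\psi_t^i=\log\frac{\mu_t^i(\theta)}{\mu_t^i(\theta^*)},\qquad
L_t^i=\log\frac{\ell_i(s_{1,t}^i|\theta)}{\ell_i(s_{1,t}^i|\theta^*)},\\
M_t=\max_{j\in\calN}\psi_t^j .
\end{gather*}
Let $g$ be the linear function $g(\bx)=\bx(\theta)-\bx(\theta^*)$. In iteration $t$, the vector of a non-faulty agent $j$ has $g(\bx^j)=\psi_{t-1}^j$, and the last two lines of the algorithm give
\begin{equation}
\psi_t^i=\frac{g(\bx^i)+\sum_{\bz\in Z^i}g(\bz)}{1+|Z^i|}+L_t^i .
\label{eq:step}
\end{equation}
Since $|X^i|\le n$, each term of this average has weight at least
\[
\alpha=\left(1+\binom{n}{(m+1)f+1}\right)^{-1}\in(0,1].
\]

\subsection{Properties of the update and of reduced graphs}
\label{sec:properties}

The first lemma contains all that we need to know about the algorithm. It holds whatever the faulty agents send.

\begin{lemma}
\label{lm:step}
For every $i\in\calN$ and $t\ge1$,
\begin{equation}
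\psi_t^i\le M_{t-1}+L_t^i .
\label{eq:max}
\end{equation}
If $i$ has at least $(m+1)f$ in-neighbors, and $B$ is a set of $mf+1$ non-faulty in-neighbors of $i$, then
\begin{equation}
\psi_t^i\le(1-\alpha)M_{t-1}+\alpha\max_{j\in B}\psi_{t-1}^j+L_t^i .
\label{eq:pull}
\end{equation}
\end{lemma}

\begin{proof}
A Tverberg point of $C$ lies in the convex hull of \emph{any} $mf+1$ members of $C$, because the other $f$ members miss one of the $f+1$ parts.

Every $C$ used by the algorithm contains the vectors of $mf+1$ non-faulty agents. So every term of the average in \eqref{eq:step} is at most $M_{t-1}$, which gives \eqref{eq:max}.

In the second case $|X^i|\ge(m+1)f+1$, so some $C$ contains the vectors of all agents in $B$. Its Tverberg point $\bz$ satisfies $g(\bz)\le\max_{j\in B}\psi_{t-1}^j\le M_{t-1}$ and has weight at least $\alpha$. This gives \eqref{eq:pull}.
\end{proof}

The network condition is expressed in the following terms.

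\begin{definition}[\cite{V,VSV}]
\label{def:reduced}
A \emph{reduced graph} is obtained from $G$ by deleting a possible fault set, that is, a set of at most $f$ agents, and then deleting at most $mf$ further incoming links at each remaining agent. A \emph{source component} of a reduced graph is a non-empty strongly connected set of its agents that no link of that graph enters from outside.
\end{definition}

Every non-empty set of agents that no link enters contains a source component. Indeed, take a minimal non-empty subset $P$ that no link enters. The agents with a path to a given $j\in P$, including $j$, form another such subset of $P$, and so they are all of $P$. In particular, Assumption~1 of~\cite{VSV}, that every agent is reachable from a source component, always holds.

The second lemma adapts the cut and degree arguments of \cite{VTL} and \cite[Lemmas~3 and~4]{V}.

\begin{lemma}
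\label{lm:cut}
Suppose that a non-empty set $W\subseteq\calN$ contains no source component of any reduced graph. Then some $i\in W$ has at least $mf+1$ in-neighbors in $\calN\setminus W$, and at least $(m+1)f$ in-neighbors in all.
\end{lemma}

\begin{proof}
If each agent of $W$ had at most $mf$ in-neighbors in $\calN\setminus W$, we could delete $\calF$ and all links from $\calN\setminus W$ to $W$. No link of this reduced graph would enter $W$, so $W$ would contain a source component. Hence some $i\in W$ has the first property.

If this $i$ had fewer than $(m+1)f$ in-neighbors, we could remove all its incoming links by deleting at most $f$ in-neighbors and at most $mf$ further links. Then $\{i\}\subseteq W$ would be a source component.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:fault}}
\label{sec:analysis}

Our only hypothesis is Assumption~2 of~\cite{VSV}. It allows a reduced graph to have any number of source components.

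\begin{assumption}
\label{as:source}
For every $\theta\ne\theta^*$ and every source component $P$ of every reduced graph, $\sum_{j\in P}D_j(\theta)\ne0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{VSV}}]
\label{thm:main}
Under Assumption~\ref{as:source}, the beliefs in Algorithm~\ref{alg:fault} almost surely satisfy $\mu_t^i(\theta)\to0$ for all $i\in\calN$ and all $\theta\ne\theta^*$.
\end{theorem}

\begin{proof}
Since $\Theta$ is finite, it suffices to treat one $\theta\ne\theta^*$. If $D_i(\theta)=0$, then $L_t^i=0$ for all $t$. If $D_i(\theta)>0$, the strong law of large numbers gives $L_t^i/t\to-D_i(\theta)$, and so $L_t^i\to-\infty$, almost surely. Fix an execution in which these limits hold for all such $i\in\calN$. There is then a time $T$ after which $L_t^i\le0$ for every $i\in\calN$. By \eqref{eq:max},
\begin{equation}
M_t\le M_T\qquad\text{for all }t\ge T.
\label{eq:bounded}
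\end{equation}

Let $W$ be the set of $i\in\calN$ for which $\psi_t^i$ does not tend to $-\infty$. By \eqref{eq:max} and \eqref{eq:bounded}, $\psi_t^i\le M_T+L_t^i$ for $t>T$, so every $i\in W$ has $D_i(\theta)=0$. By Assumption~\ref{as:source}, $W$ contains no source component of any reduced graph.

Suppose that $W$ is non-empty. Take $i\in W$ as in Lemma~\ref{lm:cut}, and let $B$ consist of $mf+1$ of its in-neighbors in $\calN\setminus W$. For $t>T$, \eqref{eq:pull} and \eqref{eq:bounded} give
\[
\psi_t^i\le(1-\alpha)M_T+\alpha\max_{j\in B}\psi_{t-1}^j .
\]
The right side tends to $-\infty$, contradicting $i\in W$. So $W$ is empty, and $\mu_t^i(\theta)\le\exp(\psi_t^i)\to0$ for every $i\in\calN$.
\end{proof}

\textbf{Remark:} As the fault set is unknown, Assumption~\ref{as:source} ranges over all possible fault sets. One could also read the assumption in~\cite{VSV} as referring only to the actual set $\calF$. Under that reading, the proof above covers every case in which the conclusion is true. It uses other fault sets only to obtain the bound of $(m+1)f$ in-neighbors for a non-faulty agent with $D_i(\theta)=0$. This bound is necessary: an agent that violates it has $Z^i=\emptyset$, so $\psi_t^i=0$ by \eqref{eq:step}, and $\mu_t^i(\theta^*)\le1/2$ forever.

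Under the narrower reading the bound must be assumed separately. For example, let $m=f=2$ and $\calF=\emptyset$. Take five agents with $D_j(\theta)>0$, each with a link to a sixth agent $i$ with $D_i(\theta)=0$, and no other links. Deleting at most four links never makes $\{i\}$ a source component, so the narrower assumption holds. Yet $|X^i|=6<7$, and $i$ does not learn.

\medskip
Although it is not part of the theorem, the proof in~\cite{VSV} also gives decay of $\psi_t^i$ of order $t^2$. Our two lemmas yield this order as well.

\begin{proposition}
\label{prop:rate}
Under Assumption~\ref{as:source}, fix $\theta\ne\theta^*$ and let $\delta=\min_P\max_{j\in P}D_j(\theta)>0$, where $P$ ranges over the source components of all reduced graphs. Then almost surely
\[
\limsup_{t\to\infty}\frac{M_t}{t^2}\le-\frac{\alpha^{n-1}\delta}{2n}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rate}.
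\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the learning theorem of~\cite{VSV} from two one-step inequalities and a cut argument. Probability enters once, to show that an agent that can distinguish a false state from the true one accumulates unbounded evidence against it. The rest of the proof is deterministic. Thus the exceptional null set depends only on the signals of the non-faulty agents, and is the same for every adversary and every choice of Tverberg points. Independence between the signals of different agents is not used.

The argument does rely on cumulative likelihoods. If only the latest signal enters the update, the last term of \eqref{eq:step} can be positive infinitely often, and \eqref{eq:bounded} no longer follows from \eqref{eq:max}.

\appendices

\section{Proof of Proposition~\ref{prop:rate}}
\label{app:rate}

Let $U_1=\{j\in\calN: D_j(\theta)\ge\delta\}$. By the definition of $\delta$, the set $\calN\setminus U_1$ contains no source component of any reduced graph. Since $\calN$ does contain one, $U_1$ is non-empty. If $U_k\ne\calN$, form $U_{k+1}$ by adding to $U_k$ the agent that Lemma~\ref{lm:cut} provides for $W=\calN\setminus U_k$. Otherwise put $U_{k+1}=\calN$. Then $U_n=\calN$.

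Fix an execution in which $L_t^j/t\to-D_j(\theta)$ for all $j\in\calN$, and let $0<c<\delta$. Choose $T\ge1$ so that, for all $t\ge T$, we have $L_t^j\le0$ for $j\in\calN$ and $L_t^j\le-ct$ for $j\in U_1$. By \eqref{eq:max}, $M_t$ is non-increasing for $t\ge T$. Fix $t\ge T$. We show by induction on $k$ that
\begin{equation}
\psi_r^j\le M_t-\alpha^{k-1}ct
\quad\text{for } j\in U_k,\ r\ge t+k .
\label{eq:layers}
\end{equation}
For $k=1$, \eqref{eq:max} gives $\psi_r^j\le M_{r-1}-cr\le M_t-ct$. Assume \eqref{eq:layers} for $k$, and let $r\ge t+k+1$. Agents in $U_k$ satisfy the bound for $k+1$ because $\alpha\le1$. For $j\in U_{k+1}\setminus U_k$, we may apply \eqref{eq:pull} with $B\subseteq U_k$, and obtain
\begin{align*}
\psi_r^j&\le(1-\alpha)M_t+\alpha\big(M_t-\alpha^{k-1}ct\big)\\
&=M_t-\alpha^kct .
\end{align*}
This proves \eqref{eq:layers}.

Taking $k=n$ gives $M_{t+n}\le M_t-\alpha^{n-1}ct$ for all $t\ge T$. Given such a $t$, put $q=\lfloor(t-T)/n\rfloor$ and apply this inequality at the times $T,T+n,\dots,T+(q-1)n$. We get
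\[
M_t\le M_{T+qn}\le M_T-\alpha^{n-1}c\,n\,\frac{q(q-1)}{2}.
\]
Since $q/t\to1/n$, it follows that $\limsup_t M_t/t^2\le-\alpha^{n-1}c/(2n)$. Letting $c$ increase to $\delta$ completes the proof. \qed

\end{document}
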